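# Which Solution Does the Inexact Stochastic Proximal Point Algorithm Find? A Tight Analysis of the Limit Point

Claude

*Autonomous unpublished manuscript*

## Abstract

When a stochastic composite convex problem has many minimizers, the inexact stochastic proximal point algorithm (isPPA) converges to a random one. We study which solution this is and how fast it is approached. Consider a regularized regression model with quadratic growth, stepsizes $\alpha_k=\alpha_0k^{-\beta}$ with $\beta>1/2$, and tolerances $\mathcal O(\alpha_k^2)$. We show that the distance to the limit is $\mathcal O(k^{-\beta/2}+k^{1-2\beta})$ in probability. For $\beta\ge 2/3$, this matches the known rate for the distance to the solution set. In the same range, under a mild condition on the noise, the limit is almost surely a *least sparse* solution, from every initial point. It has maximal support for the Lasso and the group Lasso, and maximal rank for the nuclear norm. Both conclusions fail for every $\beta\in(1/2,2/3)$, even with exact proximal steps. For polyhedral norms, a suitable tolerance removes the threshold: the iterates converge, and both conclusions hold, for every $\beta\in(0,1)$.

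## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ \phi(x)\triangleq F(x)+r(x),\qquad F(x)\triangleq\mathbb E_{s\sim P}[f(x;s)],\tag{ComOpt}$$

where the losses $f(\cdot;s)$ and the regularizer $r$ are convex, and the solution set $\mathcal X^*$ may contain more than one point. Examples include the Lasso with discrete or repeated features (Tibshirani, 2013) and matrix completion from few entries. The solutions of such a model fit the data equally well, but they can differ in support or rank.

### 1.1 Motivation and Related Works

Building on Asi & Duchi (2019), Zhu et al. (2025) proved that isPPA converges almost surely to some $x_\infty\in\mathcal X^*$ when $\beta\in(1/2,1]$. Under quadratic growth, they obtained the tight rate $k^{-\beta/2}$ for $\operatorname{dist}(x_k,\mathcal X^*)$. They motivate the last iterate partly by its sparsity. Their Lasso experiments allow for non-uniqueness by measuring the distance to an approximation of each run's own limit. Their theorems describe neither this distance nor the limit, which suggests two questions:

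- Does $\|x_k-x_\infty\|$ decay as fast as $\operatorname{dist}(x_k,\mathcal X^*)$?
- If some solutions are sparser than others, can $x_\infty$ be one of the sparser ones?

For deterministic PPA, the two distances are asymptotically equal (Rockafellar, 2021; see also Bauschke et al., 2023). Stochastic methods with non-isolated minima have been studied by Tadić (2009), Dereich & Kassing (2019) and Pischke & Powell (2026), among others. Dereich and Kassing treat smooth manifolds of minima. They center their limit theorem at a projection onto the manifold, because the tangential fluctuations can dominate. Blanc et al. (2020) and Li et al. (2022) showed that noise can also cause a slow drift along such a manifold.

Proximal stochastic gradient descent (SGD) is known to produce iterates that lack the sparsity of their limit (Poon et al., 2018; Fadili et al., 2019; Duchi & Ruan, 2021). Our second question concerns the limit itself. Nonconvergence theorems in the tradition of Pemantle (1990) exclude unstable critical points, whereas the points we exclude are global minimizers. The closest selection result we know is deterministic: many interior-point methods for linear programming approach solutions of maximal support (Güler & Ye, 1993).

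### 1.2 Contributions

- We determine the rate of convergence to the limit. If each component $f(\cdot;s)+r$ is constant on $\mathcal X^*$, as in regularized regression, the worst-case rate is $k^{-\min\{\beta/2,\,2\beta-1\}}$. For every other problem in our class, it is $k^{1/2-\beta}$.
- For $\beta\ge2/3$, we prove a selection principle for general convex regularizers. It yields maximal support and maximal rank with probability one.
- For polyhedral norms, we obtain convergence, the rate $k^{-\beta/2}$ and the selection principle without square summability of the stepsizes.
- We show that the threshold $2/3$ is sharp for both questions, using a group Lasso problem in three variables.

### 1.3 Notations and Basic Assumptions

Let $\|\cdot\|$ be the Euclidean norm, $\Pi$ the projection onto $\mathcal X^*$, and $\varphi(\cdot;s)\triangleq f(\cdot;s)+r$. At iteration $k$, isPPA draws $m$ independent samples $S_k^1,\dots,S_k^m$ from $P$. With $\bar f_k$ and $\bar\varphi_k$ denoting the minibatch averages, it returns $x_{k+1}$ such that

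$$\|x_{k+1}-\tilde x_{k+1}\|\le\epsilon_k,\qquad \tilde x_{k+1}\triangleq\operatorname{prox}_{\alpha_k\bar\varphi_k}(x_k).\tag{1.1}$$

The point $x_1$ is deterministic. The $k$th minibatch and $x_{k+1}$ are $\mathcal F_k$-measurable, and the minibatch is independent of $\mathcal F_{k-1}$. We write

$$\mathbb E_k\triangleq\mathbb E[\,\cdot\mid\mathcal F_{k-1}],\qquad \alpha_k=\alpha_0k^{-\beta},\qquad D_k\triangleq\operatorname{dist}(x_k,\mathcal X^*),\qquad \tau_k\triangleq\sum_{j\ge k}\alpha_j^2.$$

The notation $X_k=\mathcal O_{\mathbb P}(a_k)$ means that $X_k/a_k$ is bounded in probability.

**Assumption 1.** *The functions $r$, $f(\cdot;s)$ and $F$ are real-valued and convex, and $\mathcal X^*$ is nonempty and bounded. On each bounded set, $f(\cdot;s)$ is Lipschitz with a constant in $L^2(P)$.*

**Assumption 2.** *There are $c_1,\delta_0>0$ such that $\phi(x)-\min\phi\ge c_1\operatorname{dist}(x,\mathcal X^*)^2$ whenever $\operatorname{dist}(x,\mathcal X^*)\le\delta_0$.*

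**Assumption 3.** *For almost every $s$, the function $\varphi(\cdot;s)$ is constant on $\mathcal X^*$.*

**Assumption 4.** *Each $f(\cdot;s)$ is differentiable. On each bounded set, its gradient is Lipschitz with a constant in $L^2(P)$.*

**Remark 1.1.** Given Assumption 1, Assumption 3 holds whenever $f(x;s)=\ell(A_sx;s)$ with $A_s$ linear and $\ell(\cdot;s)$ strictly convex. Indeed, $\varphi(\cdot;s)$ is affine on $\mathcal X^*$ by Lemma A.1, hence so is its convex summand $f(\cdot;s)$. Thus $A_sx$ is constant there, and so are $f(\cdot;s)$, $F$ and $r=\phi-F$. For finite-sum least squares and logistic regression, Assumption 2 holds with the Lasso and group Lasso penalties. It holds with the nuclear norm under strict complementarity (Zhou & So, 2017; Drusvyatskiy & Lewis, 2018).

We work in two settings. The first uses the parameters for which Zhu et al. obtain both almost sure convergence and their rate.

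- **(Gen)** $\beta\in(1/2,1]$ and $\epsilon_k\le\gamma\alpha_k^2$. If $\beta=1$, then $c_1\alpha_0>1$.
- **(Poly)** $\beta\in(0,1)$ and $\epsilon_k\le\gamma k^{-1-\beta/2}$. The distribution $P$ has finite support, and $r$ is a polyhedral norm. Moreover, $f(x;s)=\ell(A_sx;s)$ with $\ell(\cdot;s)$ nonnegative, strictly convex and $C^2$.

## 2 Analysis of the Limit Point

### 2.1 Convergence Rate to the Limit Point

Set $\omega_k\triangleq k^{1-2\beta}$ if $\beta<1$, and $\omega_k\triangleq k^{-1}\ln(k+1)$ if $\beta=1$.

**Theorem 2.1.** *Suppose Assumptions 1–2 and (Gen) hold. Then $x_k\to x_\infty\in\mathcal X^*$ almost surely, and the following alternative holds.*

*(i) If Assumption 3 holds, then almost surely, for every $\delta>0$ there is a random $\Gamma_\delta<\infty$ such that*

$$\|\Pi x_k-x_\infty\|\le\delta D_k+\Gamma_\delta\,\omega_k\quad\text{for all }k.\tag{2.1}$$

*Moreover, $\|x_k-x_\infty\|=\mathcal O_{\mathbb P}(k^{-\beta/2}+k^{1-2\beta})$.*

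*(ii) If Assumption 3 fails, then $\|x_k-x_\infty\|=\mathcal O_{\mathbb P}(k^{1/2-\beta})$, and for some $c>0$,*

$$\liminf_{k\to\infty}\ \mathbb P\big(\|x_k-x_\infty\|\ge ck^{1/2-\beta}\big)\ge1/3.$$

With a polyhedral norm, all sufficiently late movement of $\Pi x_k$ is controlled by the errors of the inner solver.

**Theorem 2.2.** *Suppose Assumption 2 and (Poly) hold. Then almost surely $x_k\to x_\infty\in\mathcal X^*$, and*

$$\|\Pi x_k-x_\infty\|\le\sum_{j\ge k}\epsilon_j\quad\text{for all sufficiently large }k.\tag{2.2}$$

*Moreover, $\|x_k-x_\infty\|=\mathcal O_{\mathbb P}(k^{-\beta/2})$.*

In particular, with exact steps, the solution nearest to $x_k$ stops changing after finitely many iterations. Both theorems are proved in Appendix A.

**Relationship with prior work.** The standard quasi-Fejér argument gives $\|x_k-x_\infty\|=\mathcal O_{\mathbb P}(\sqrt{\tau_k})$, which is the upper bound in Theorem 2.1(ii). For regression models, assertion (i) replaces $\sqrt{\tau_k}$ by $\sqrt{\alpha_k}+\tau_k$. It needs no smoothness, and the limit may lie on the boundary of $\mathcal X^*$. Its geometric step is a perturbed version of the normal cone argument of Rockafellar (2021) and Bauschke et al. (2023). Theorem 2.2 includes $\beta\le1/2$, where Zhu et al. assume bounded iterates and do not prove convergence to a point.

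### 2.2 Selection of the Limit Point

Under Assumptions 1 and 4, the gradient $\nabla f(y;s)$ does not depend on $y\in\mathcal X^*$ (Lemma A.1). Denote its mean by $-z$ and its covariance matrix by $\Sigma$. Then $z\in\partial r(y)$ for every solution $y$.

The next theorem concerns a direction in which $r$ is locally affine at some solution. If the gradient noise acts in that direction, the limit has no subgradient that differs from $z$ in that direction.

**Theorem 2.3.** *Suppose Assumptions 1–4 hold, together with either (Poly), or (Gen) with $\beta\ge2/3$. Let $\bar x\in\mathcal X^*$, and let $V$ be a subspace such that $r$ is affine on a neighborhood of $\bar x$ in $\bar x+V$. Then, for every initial point, almost surely*

$$n\in V\ \text{ and }\ z+n\in\partial r(x_\infty)\quad\Longrightarrow\quad\Sigma n=0.$$

We apply this to two regularizers, with $\lambda>0$.

- For $r(x)=\lambda\sum_G\|x_G\|$, where the groups $G$ partition the coordinates, the *atoms* of $\bar x$ are the vectors $\bar x_G/\|\bar x_G\|$ with $\bar x_G\neq0$, padded with zeros. Singleton groups give the Lasso.
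- For $r(x)=\lambda\|x\|_*$, let $\bar x=U\Lambda W^\top$ be a compact singular value decomposition. The *atoms* are the matrices $(Uv)(Wv)^\top$ with $\|v\|=1$.

For each atom $a$, the random variable $\langle\nabla f(\bar x;s),a\rangle$ has mean $-\lambda$. We require only that it is not constant:

$$\operatorname{Var}\langle\nabla f(\bar x;s),a\rangle>0\quad\text{for every atom $a$ of }\bar x.\tag{Noise}$$

**Corollary 2.4.** *In the setting of Theorem 2.3, let $r$ be one of these regularizers. Let $\bar x$ be a solution with the largest number of nonzero groups, respectively the largest rank, and suppose (Noise) holds. Then almost surely $x_\infty$ has the same nonzero groups, respectively the same rank, as $\bar x$.*

**Remark 2.1.** For the Lasso with data $(A,b)$, (Noise) says that for each $j$ in the support of $\bar x$, the products $A_{ij}(A\bar x-b)_i$ are not all equal. Since their mean is nonzero, one zero entry in each such column suffices. For a loss $\ell(\langle A,x\rangle,b)$ with random $(A,b)$, label noise suffices. Indeed, suppose $\ell'(\langle A,\bar x\rangle,b)$ has almost surely positive variance given $A$. Then $\ell'\cdot\langle A,a\rangle$ can be constant only if it is zero.

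**Remark 2.2.** Suppose $r$, $f(\cdot;s)$ and $\nabla f(\cdot;s)$ are globally Lipschitz, uniformly in $s$, as in norm-regularized logistic regression with bounded features. Since $\tilde x_{k+1}=\operatorname{prox}_{\alpha_kr}(x_k-\alpha_k\nabla\bar f_k(\tilde x_{k+1}))$, the proximal SGD step satisfies (1.1) with $\epsilon_k=\mathcal O(\alpha_k^2)$. The results for (Gen) therefore also cover proximal SGD on these models.

Theorem 2.3 and Corollary 2.4 are proved in Appendix B.

## 3 Lower Bounds and Sharpness of the Threshold

Write $x=(u,w,t)\in\mathbb R^3$, let $s$ be uniform on $\{-1,0,1\}^2$, and consider the group Lasso model

$$f(x;s)=\tfrac12(u+t-2-s_1)^2+\tfrac12(w-s_2)^2,\qquad r(x)=\sqrt{u^2+w^2}+|t|.\tag{3.1}$$

**Proposition 3.1.** *Run isPPA on (3.1) with $\epsilon_k\equiv0$, $\beta\in(1/2,1)$, and any $\alpha_0$ and $m$.*

*(i) Assumptions 1–4 and (Noise) hold, and $\mathcal X^*=\{(u,0,1-u):0\le u\le1\}$.*

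*(ii) If $x_1=(\frac12,0,\frac12)$, then $\liminf_kk^{2\beta-1}\|\Pi x_k-x_\infty\|>0$ with positive probability.*

*(iii) If $\beta<2/3$ and $x_1=(1,0,0)$, then $x_\infty=(1,0,0)$ with positive probability.*

*(iv) Delete $w$ to obtain a Lasso problem. For every $\gamma>0$, the analogues of (ii) and (iii) hold for some iterates satisfying (1.1) with $\epsilon_k=\gamma\alpha_k^2$.*

The proof is in Appendix C.

**Tightness of derived bounds.** Assertion (ii) shows that the term $k^{1-2\beta}$ in (2.1) cannot be improved. Assertion (iii) shows that Corollary 2.4 fails below $2/3$. The threshold is the same because both results compare the fluctuation size $\sqrt{\alpha_k}$ with the remaining drift $\tau_k$ along $\mathcal X^*$. In (3.1), the drift comes from the curvature of the regularizer. For the Lasso, it can only come from the inner solver. By assertion (iv), the tolerance $\gamma\alpha_k^2$ is too loose to control it when $\beta<2/3$.

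**Comparison with deterministic PPA.** Every solution is a fixed point of deterministic PPA, so every solution is a possible limit. Under Corollary 2.4, isPPA converges to a least sparse solution even if it starts at the sparsest one.

## 4 Conclusion

For regularized regression with tolerances $\mathcal O(\alpha_k^2)$, the exponent $\beta=2/3$ separates two behaviors of isPPA. At or above it, the iterates approach their limit at the known rate for the distance to the solution set, and gradient noise forces maximal support or rank. Below it, both properties can fail. The selection result is qualitative: it gives no lower bound on the additional coefficients. Their size, and the case $\beta=1$ with small $\alpha_0$, remain to be studied.

## A Proofs for the Results in Section 2.1

The letter $C$ denotes a deterministic constant that may change between lines. The normal cone of $\mathcal X^*$ at $y$ is $N(y)$. We use three lemmas, proved in Appendix A.3.

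**Lemma A.1.** *Under Assumption 1, there is a map $\xi$ with $\mathbb E\xi=0$ and $\sigma^2\triangleq\mathbb E\|\xi\|^2<\infty$ such that, for almost every $s$, $\xi(s)\in\partial\varphi(y;s)$ for all $y\in\mathcal X^*$. Under Assumption 4 as well, $\nabla f(y;s)$ is independent of $y\in\mathcal X^*$, $z\in\partial r(y)$, and one can take $\xi(s)=\nabla f(y;s)+z$.*

**Lemma A.2.** *Under Assumptions 1–2 and (Gen), $x_k\to x_\infty\in\mathcal X^*$ almost surely. There are events $\Omega_K$ with $\mathbb P(\Omega_K)\to1$ such that $\mathbb E[D_k^2\mathbf 1_{\Omega_K}]=\mathcal O(\alpha_k)$ for each $K$. In particular, $D_k=\mathcal O_{\mathbb P}(\sqrt{\alpha_k})$.*

**Lemma A.3.** *For every $x\in\mathcal X^*$ and $\delta>0$, there is $\kappa<\infty$ such that for all $v\in\mathbb R^d$,*

$$\|\Pi(x+v)-x\|\le\operatorname{dist}(v,N(x))\le\delta\|v\|+\kappa\max_{y\in\mathcal X^*}\langle v,y-x\rangle.$$

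Let $\xi_k$ be the minibatch average of $\xi$. Every $y\in\mathcal X^*$ equals $\operatorname{prox}_{\alpha_k\bar\varphi_k}(y+\alpha_k\xi_k)$, so nonexpansiveness gives

$$\|\tilde x_{k+1}-y\|\le\|x_k-\alpha_k\xi_k-y\|.\tag{A.1}$$

Under (Gen), the inequality $(a+\epsilon)^2\le(1+\epsilon)a^2+\epsilon+\epsilon^2$ then yields

$$\mathbb E_k\|x_{k+1}-y\|^2\le(1+\epsilon_k)\|x_k-y\|^2+C\alpha_k^2.\tag{A.2}$$

For any $y\in\mathbb R^d$ and $g_k\in\partial\bar\varphi_k(x_k)$, strong convexity of the subproblem gives

$$\begin{aligned}\|\tilde x_{k+1}-y\|^2&\le\|x_k-y\|^2-2\alpha_k[\bar\varphi_k(\tilde x_{k+1})-\bar\varphi_k(y)]-\|\tilde x_{k+1}-x_k\|^2\\&\le\|x_k-y\|^2-2\alpha_k[\bar\varphi_k(x_k)-\bar\varphi_k(y)]+\alpha_k^2\|g_k\|^2.\end{aligned}\tag{A.3}$$

Let $B$ be the supremum of $\|x_k-y\|$ and $\|\tilde x_{k+1}-y\|$ over all $k$ and $y\in\mathcal X^*$. It is finite whenever the iterates are bounded.

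Assumption 3 is equivalent to $\xi(s)\perp\mathcal X^*-\mathcal X^*$ almost surely. In that case, for all $y\in\mathcal X^*$,

$$\|x_k-\alpha_k\xi_k-y\|^2=\|x_k-y\|^2+\Delta_k,\qquad\Delta_k\triangleq-2\alpha_k\langle\xi_k,x_k-\Pi x_k\rangle+\alpha_k^2\|\xi_k\|^2.\tag{A.4}$$

Note that $\Delta_k$ does not depend on $y$.

### A.1 Proof of Theorem 2.1

By the strong law of large numbers, $\sum_{j\le k}\|\xi_j\|^2=\mathcal O(k)$ almost surely. Summing over the blocks $[2^ik,2^{i+1}k)$ gives

$$\sum_{j\ge k}\big(\alpha_j^2\|\xi_j\|^2+2B\epsilon_j\big)=\mathcal O(k^{1-2\beta})\quad\text{almost surely}.\tag{A.5}$$

**Proof of assertion (i).** The martingale $\sum_j\alpha_j\langle\xi_j,x_j-\Pi x_j\rangle/\omega_j$ has predictable quadratic variation at most $\sigma^2\sum_j\alpha_j^2D_j^2/\omega_j^2$. This is almost surely finite by Lemma A.2, because $\sum_j\alpha_j^3/\omega_j^2<\infty$. Hence the martingale converges. Since $\omega_j$ decreases to zero, Abel summation gives $\sum_{j\ge k}\alpha_j\langle\xi_j,x_j-\Pi x_j\rangle=o(\omega_k)$.

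By (A.1) and (A.4), $\|x_{j+1}-y\|^2\le\|x_j-y\|^2+\Delta_j+2B\epsilon_j$. Summing and using (A.5), we find an almost surely finite $\Gamma$ such that

$$\|x_\infty-y\|^2\le\|x_k-y\|^2+\Gamma\omega_k\quad\text{for all $k$ and all }y\in\mathcal X^*.\tag{A.6}$$

With $v_k=x_k-x_\infty$, this reads $2\langle v_k,y-x_\infty\rangle\le\|v_k\|^2+\Gamma\omega_k$.

Let $\delta\le1$, and apply Lemma A.3 at $x_\infty$ with $\delta/4$. Since $v_k\to0$, for large $k$ we obtain

$$\|\Pi x_k-x_\infty\|\le\tfrac\delta2\|v_k\|+\tfrac12\kappa\Gamma\omega_k.$$

Substituting $\|v_k\|\le D_k+\|\Pi x_k-x_\infty\|$ proves (2.1) for large $k$. Enlarging $\Gamma_\delta$ covers the remaining indices. The rate now follows from Lemma A.2.

**Proof of assertion (ii).** Iterating (A.2) with $y=\Pi x_k$ and using Fatou's lemma gives $\mathbb E_k\|x_\infty-\Pi x_k\|^2\le C(D_k^2+\tau_k)$. As $\alpha_k=\mathcal O(\tau_k)$, the upper bound follows.

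Let $\Sigma_\xi$ be the covariance of $\xi$. Since Assumption 3 fails, there are solutions $y',y''$ with $\Sigma_\xi^{1/2}(y'-y'')\ne0$. By the triangle inequality, we can choose $y_k\in\{y',y''\}$ as a function of $x_k$ so that $\|\Sigma_\xi^{1/2}(x_k-y_k)\|$ is at least a fixed positive constant.

The vector $Z_k=\tau_k^{-1/2}\sum_{j\ge k}\alpha_j\xi_j$ is independent of $x_k$. By the Lindeberg theorem, it converges in law to $\mathcal N(0,\Sigma_\xi/m)$. Since $x_k-y_k$ is bounded in probability, there is $c>0$ with

$$\liminf_k\ \mathbb P(\langle Z_k,x_k-y_k\rangle>c)\ge1/3.$$

The martingale $\sum_{j\ge k}\alpha_j\langle\xi_j,x_j-x_k\rangle$ has predictable quadratic variation at most $\sigma^2\tau_k\sup_{j\ge k}\|x_j-x_k\|^2=o(\tau_k)$. It is therefore $o_{\mathbb P}(\sqrt{\tau_k})$. Squaring (A.1), summing, and using (A.5) gives

$$2B\|x_k-x_\infty\|\ge\|x_k-y_k\|^2-\|x_\infty-y_k\|^2\ge2\sqrt{\tau_k}\,\langle Z_k,x_k-y_k\rangle-o_{\mathbb P}(\sqrt{\tau_k}).$$

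With probability tending to one, $B$ can be replaced here by $\operatorname{diam}\mathcal X^*+1$. This proves the lower bound. ∎

### A.2 Proof of Theorem 2.2

Setting (Poly) implies Assumptions 1, 3 and 4.

**Distance to the solution set.** Since $\bar\varphi_k\ge r$, there is a deterministic $R$ such that $\bar\varphi_k(x)\ge\bar\varphi_k(0)$ for $\|x\|\ge R$. The first line of (A.3), with $y=0$, gives $\|\tilde x_{k+1}\|\le\max\{R,\|x_k\|\}$. As $\sum_k\epsilon_k<\infty$, the iterates and $\mathcal X^*$ lie in a deterministic open ball. On this ball the components are $G$-Lipschitz for some $G$. By convexity, quadratic growth holds throughout the ball with some constant $c>0$.

Let $Y_k=\bar\varphi_k(x_k)-\bar\varphi_k(\Pi x_k)$. Then $\mathbb E_kY_k\ge cD_k^2$ and $|Y_k|\le GD_k$. From (A.3), Young's inequality and $\epsilon_k=\mathcal O(\alpha_k^{3/2})$,

$$D_{k+1}^2\le(1+c\alpha_k)(D_k^2-2\alpha_kY_k)+C\alpha_k^2.$$

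Put $\mu=c/(8G^2)$, $R_k=\mu D_k^2/\alpha_k$ and $\nu_k=\mu(1+c\alpha_k)/\alpha_{k+1}$. Hoeffding's lemma and $\alpha_k/\alpha_{k+1}=1+o(\alpha_k)$ give, for large $k$,

$$\ln\mathbb E_ke^{R_{k+1}}\le\nu_k\big(1-2c\alpha_k+2\nu_k\alpha_k^2G^2\big)D_k^2+C\alpha_k\le(1-c\alpha_k/2)R_k+C\alpha_k.$$

By Jensen's inequality, $\ln\mathbb Ee^{R_{k+1}}\le(1-c\alpha_k/2)\ln\mathbb Ee^{R_k}+C\alpha_k$. Hence $\sup_k\mathbb Ee^{R_k}<\infty$. It follows that $D_k=\mathcal O_{\mathbb P}(\sqrt{\alpha_k})$, and the Borel–Cantelli lemma gives $D_k\to0$ almost surely. The rest of the proof is pathwise.

**Local structure.** Fix $y\in\mathcal X^*$. By Remark 1.1, $\mathcal X^*$ is the polytope defined by $r(x)\le r(y)$ and $A_sx=A_sy$ for all $s$ in the support of $P$. Since $r$ is polyhedral, $\partial r(x)\subset\partial r(y)\subset N(y)$ for $x$ near $y$. Also, $\nabla f(x;s)$ is orthogonal to $\mathcal X^*-y$. Thus $\partial\bar\varphi_j(x)\subset N(y)$ on a neighborhood $\mathcal U_y$ of $y$ that does not depend on $j$. Summing the updates gives

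$$\operatorname{dist}(x_k-x_l,N(y))\le\sum_{j\ge k}\epsilon_j\quad\text{whenever }\tilde x_{k+1},\dots,\tilde x_l\in\mathcal U_y.\tag{A.7}$$

**Convergence.** A polytope has finitely many normal cones. Among the cluster points of $\{x_k\}$, choose $y$ with $N(y)$ minimal under inclusion. Suppose $x_k\not\to y$. Choose $0<\rho<\limsup_k\|x_k-y\|$ so small that the ball of radius $2\rho$ around $y$ lies in $\mathcal U_y$, and $N(y')\subset N(y)$ for every solution $y'$ in that ball.

Take $x_{k_i}\to y$, and let $l_i$ be the first index after $k_i$ with $\|x_{l_i}-y\|>\rho$. The steps tend to zero, so along a subsequence $x_{l_i}\to y'\in\mathcal X^*$ with $\|y'-y\|=\rho$. By (A.7), $y-y'\in N(y)$. By minimality, $N(y)=N(y')$. Hence $\langle y-y',y-y'\rangle\le0$, a contradiction.

Thus $x_k\to x_\infty=y$. Letting $l\to\infty$ in (A.7) and using the first inequality of Lemma A.3 proves (2.2). The rate follows because $\sum_{j\ge k}\epsilon_j=\mathcal O(\sqrt{\alpha_k})$. ∎

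### A.3 Proof of Auxiliary Lemmas

**Proof of Lemma A.1.** For real-valued convex integrands, $\partial\phi(x)=\mathbb E\,\partial\varphi(x;s)$ (Bertsekas, 1973, Proposition 2.2). Fix $y_0\in\mathcal X^*$ and choose a mean-zero selection $\xi(s)\in\partial\varphi(y_0;s)$. It is square integrable by Assumption 1. The gap

$$\varphi(y;s)-\varphi(y_0;s)-\langle\xi(s),y-y_0\rangle$$

is nonnegative, and it has mean zero when $y\in\mathcal X^*$. By continuity and separability, for almost every $s$ it vanishes on all of $\mathcal X^*$. Every solution therefore minimizes the gap, which proves the first claim.

Under Assumption 4, take $\xi(s)=\nabla f(y_0;s)+z$ with $z=-\nabla F(y_0)\in\partial r(y_0)$. The gap is then the sum of the corresponding nonnegative gaps for $f(\cdot;s)$ and $r$. Both vanish on $\mathcal X^*$, which proves the rest. ∎

**Proof of Lemma A.2.** This is a localized form of results of Zhu et al. (2025). We use the theorem of Robbins & Siegmund (1971). If nonnegative $\mathcal F_{k-1}$-measurable variables satisfy $\mathbb E_kX_{k+1}\le(1+a_k)X_k+b_k-c_k$, then almost surely on $\{\sum_k(a_k+b_k)<\infty\}$, $X_k$ converges and $\sum_kc_k<\infty$.

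By (A.2) and separability, almost surely $\|x_k-y\|$ converges for all $y\in\mathcal X^*$. The iterates are therefore bounded, and so is $\mathbb E_k\|g_k\|^2$. A second application, using (A.3), gives $\sum_k\alpha_k(\phi(x_k)-\min\phi)<\infty$. Some cluster point thus lies in $\mathcal X^*$, and it must be the limit.

On $\{D_k\le\delta_0\}$, (A.3) with $y=\Pi x_k$ and Young's inequality give

$$\mathbb E_kD_{k+1}^2\le(1-c_1\alpha_k)D_k^2+C\alpha_k^2.$$

Let $\Omega_K=\{D_j\le\delta_0\text{ for all }j\ge K\}$ and $a_k=\mathbb E[D_k^2\mathbf 1\{D_j\le\delta_0\text{ for }K\le j\le k\}]$. Then $a_{k+1}\le(1-c_1\alpha_k)a_k+C\alpha_k^2$ for large $k$. We have $\alpha_{k+1}\ge(1-\beta/k)\alpha_k$, and $c_1\alpha_k-\beta/k$ is eventually at least a positive multiple of $\alpha_k$. Induction gives $a_k=\mathcal O(\alpha_k)$. ∎

**Proof of Lemma A.3.** The first inequality holds because $\Pi$ is nonexpansive and maps $x+N(x)$ to $x$. Let $T$ be the intersection of the tangent cone of $\mathcal X^*$ at $x$ with the closed unit ball. Then $\operatorname{dist}(v,N(x))=\max_{a\in T}\langle v,a\rangle$. As $\kappa\to\infty$, the sets $\kappa(\mathcal X^*-x)$ increase to a dense subset of the tangent cone. By compactness, for some $\kappa$ every point of $T$ is within $\delta$ of $\kappa(\mathcal X^*-x)$. This gives the second inequality. ∎

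## B Proofs for the Results in Section 2.2

### B.1 Proof of Theorem 2.3

We first show that, late in the run, the regularizer can push the iterates toward $\bar x$ by only $\mathcal O(\sqrt{\alpha_k})$. We then bias the samples slightly so that a kink at $x_\infty$ forces a larger push. The comparison of the two sampling laws is a second-moment form of Le Cam's contiguity argument.

In both settings, $D_k=\mathcal O_{\mathbb P}(\sqrt{\alpha_k})$ and $\sum_{j\ge k}\epsilon_j=\mathcal O(\sqrt{\alpha_k})$. There is also an almost surely finite $\Gamma$ such that, for all $k$,

$$\|x_k-x_\infty\|\le2D_k+\Gamma\sqrt{\alpha_k},\qquad\|x_\infty-\bar x\|^2\le\|x_k-\bar x\|^2+\Gamma\sqrt{\alpha_k}.\tag{B.1}$$

Under (Gen), this follows from (2.1) and (A.6), since $\omega_k=\mathcal O(\sqrt{\alpha_k})$ for $\beta\ge2/3$. Under (Poly), it follows from (2.2) and $\|\Pi x_k-\bar x\|\le\|x_k-\bar x\|$.

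**Step 1: reduction to a fixed noise direction.** Suppose the conclusion fails with positive probability. Since $\partial r(x_\infty)$ is convex and contains $z$, we may scale an offending $n$ so that $\|n\|\le1$.

The vectors $-\mathbb E[\psi(s)\xi(s)]$, with $\psi$ bounded and $\mathbb E\psi=0$, form a subspace whose orthogonal complement is $\ker\Sigma$. Using a countable dense subset of it, we find a fixed vector $e=-\mathbb E[\psi\xi]$, a constant $B_0$, and an event $\mathcal E$ of positive probability with the following properties. On $\mathcal E$ we have $B,\Gamma\le B_0$, and there exists $n$ with

$$n\in V,\qquad\|n\|\le1,\qquad z+n\in\partial r(x_\infty),\qquad\langle n,e\rangle\ge1.\tag{B.2}$$

The vector $n$ may depend on the whole trajectory. We use it only in pathwise inequalities.

Let $H(s)$ be the Lipschitz constant of $\nabla f(\cdot;s)$ on $\{x:\operatorname{dist}(x,\mathcal X^*)\le B_0\}$. Let $\bar H_j$ be its minibatch average, and put $H_0=(\mathbb EH^2)^{1/2}$. Fix $\theta\in(0,1]$ with $100\,\theta H_0\|e\|\le1$.

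For large $k$, put $T_j=\sum_{i=k}^{j-1}\alpha_i$, let $l$ be the first index with $T_l\ge\theta$, and set $I=\{k,\dots,l-1\}$. Then $T_l\le2\theta$ and $\sum_{j\in I}\alpha_j^2\le2\alpha_k$. Also, $|I|\alpha_k$ is bounded in $k$.

By Lévy's zero–one law, there are events $\mathcal A_k\in\mathcal F_{k-1}$ with $\mathbb P(\mathcal A_k\triangle\mathcal E)\to0$. Choose $B_1$ so that

$$\mathcal G_k\triangleq\mathcal A_k\cap\{D_k\le B_1\sqrt{\alpha_k}\}$$

has probability at least $\mathbb P(\mathcal E)/2$ for large $k$. Below, $C$ may depend on all these choices. It does not depend on $k$ or on the parameter $M$ introduced in Step 3.

**Step 2: an upper bound on the push.** The optimality condition of the subproblem reads

$$\tilde x_{j+1}=x_j-\alpha_j(\xi_j+b_j+h_j),\tag{B.3}$$

where $b_j=\nabla\bar f_j(\tilde x_{j+1})-\nabla\bar f_j(\bar x)$ and $z+h_j\in\partial r(\tilde x_{j+1})$. Define $\pi_j=\langle h_j,\tilde x_{j+1}-\bar x\rangle\ge0$. Since $\langle b_j,\tilde x_{j+1}-\bar x\rangle\ge0$, expanding the left side of (A.4) by means of (B.3) gives

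$$2\alpha_j\pi_j\le\|x_j-\bar x\|^2-\|x_{j+1}-\bar x\|^2+\Delta_j+2B\epsilon_j.\tag{B.4}$$

The martingale part of $\sum_{j\in I}\Delta_j$ has predictable quadratic variation at most $8\sigma^2\alpha_k\sup_{j\ge k}D_j^2=o(\alpha_k)$. The other part is nonnegative with mean at most $2\sigma^2\alpha_k$. Hence $\sum_{j\in I}\Delta_j=o_{\mathbb P}(\sqrt{\alpha_k})$, and the event

$$\mathcal G_k'\triangleq\mathcal G_k\cap\mathcal E\cap\Big\{\sum_{j\in I}\Delta_j\le\sqrt{\alpha_k}\Big\}$$

satisfies $\mathbb P(\mathcal G_k\setminus\mathcal G_k')\to0$. By (B.1),

$$\|x_k-\bar x\|^2-\|x_l-\bar x\|^2\le2B(2D_k+\Gamma\sqrt{\alpha_k})+\Gamma\sqrt{\alpha_l}.$$

Summing (B.4) therefore gives

$$\sum_{j\in I}\alpha_j\pi_j\le C\sqrt{\alpha_k}\quad\text{on }\mathcal G_k'.\tag{B.5}$$

We also need two lower bounds on $\pi_j$. The function $r_z=r-\langle z,\cdot\rangle$ is minimized at every solution, and it is affine near $\bar x$ in $\bar x+V$. Thus there is $\rho>0$ with $z\in\partial r(\bar x+v)$ for all $v\in V$ with $\|v\|\le\rho$. For $n$ as in (B.2), monotonicity of $\partial r$ between $\tilde x_{j+1}$ and $\bar x\pm\rho n$ gives

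$$\pi_j\ge\rho\,|\langle h_j,n\rangle|.\tag{B.6}$$

The subgradient inequality, applied at $\tilde x_{j+1}$ and then at $x_\infty$, gives

$$\pi_j\ge r_z(\tilde x_{j+1})-r_z(\bar x)=r_z(\tilde x_{j+1})-r_z(x_\infty)\ge\langle n,\tilde x_{j+1}-x_\infty\rangle.\tag{B.7}$$

**Step 3: a change of measure.** Fix $M>0$, and take $k$ so large that $M\sqrt{\alpha_k}\,|\psi|\le1$. Define a probability measure $\mathbb Q_k$ by

$$\frac{d\mathbb Q_k}{d\mathbb P}=\frac{\mathbf 1_{\mathcal G_k}}{\mathbb P(\mathcal G_k)}\prod_{j\in I}\prod_{i=1}^m\big(1+M\sqrt{\alpha_k}\,\psi(S_j^i)\big).$$

The second moment of this density is $\mathbb P(\mathcal G_k)^{-1}(1+M^2\alpha_k\mathbb E\psi^2)^{m|I|}$, which is bounded in $k$. By the Cauchy–Schwarz inequality, $\mathbb Q_k(\mathcal G_k\setminus\mathcal G_k')\to0$. Hence $\mathbb Q_k(\mathcal G_k')\to1$.

Under $\mathbb Q_k$, each minibatch $j\in I$ is still independent of $\mathcal F_{j-1}$, and

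$$\mathbb E_{\mathbb Q_k}\xi_j=-M\sqrt{\alpha_k}\,e,\qquad\mathbb E_{\mathbb Q_k}\|\xi_j\|^2\le2\sigma^2,\qquad\mathbb E_{\mathbb Q_k}\bar H_j^2\le2H_0^2.$$

By Kolmogorov's inequality, with $\mathbb Q_k$-probability at least $3/4$,

$$\max_{j\in I}\Big\|\sum_{i=k}^j\alpha_i\xi_i+M\sqrt{\alpha_k}\,T_{j+1}e\Big\|\le4\sigma\sqrt{\alpha_k}.\tag{B.8}$$

Let $y=\Pi x_k$. Denote the $L^2(\mathbb Q_k)$ norms of $x_j-y$ and $\tilde x_j-y$ by $a_j$ and $\tilde a_j$. Then $a_k\le B_1\sqrt{\alpha_k}$. Separating the mean of $\xi_j$ in (A.1) gives

$$\tilde a_{j+1}\le\big(a_j^2+2\sigma^2\alpha_j^2\big)^{1/2}+\alpha_jM\sqrt{\alpha_k}\,\|e\|,\qquad a_{j+1}\le\tilde a_{j+1}+\epsilon_j.$$

Induction, using $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$ for $a,b,c\geq 0$, yields $\tilde a_{j+1}\le(C+2\theta M\|e\|)\sqrt{\alpha_k}$ for $j\in I$. By the Cauchy–Schwarz and Markov inequalities, with $\mathbb Q_k$-probability at least $3/4$,

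$$\sum_{j\in I}\alpha_j\bar H_j\|\tilde x_{j+1}-y\|\le8\sqrt2\,\theta H_0(C+2\theta M\|e\|)\sqrt{\alpha_k}\le\Big(C+\frac{M\theta}4\Big)\sqrt{\alpha_k}.\tag{B.9}$$

**Step 4: the contradiction.** For large $k$, some trajectory lies in $\mathcal G_k'$ and satisfies both (B.8) and (B.9). Fix it, and take $n$ from (B.2). Since $\nabla\bar f_j(\bar x)=\nabla\bar f_j(y)$, we have $\|b_j\|\le\bar H_j\|\tilde x_{j+1}-y\|$.

Sum (B.3) from $k$ to $j$ and take the inner product with $n$. The terms $\xi_i$ are controlled by (B.8), the terms $b_i$ by (B.9), and the terms $h_i$ by (B.5) and (B.6). The solver errors and $\|x_k-x_\infty\|$ contribute at most $C\sqrt{\alpha_k}$. Together with (B.7), this gives

$$\pi_j\ge\langle n,\tilde x_{j+1}-x_\infty\rangle\ge\Big(MT_{j+1}-\frac{M\theta}4-C\Big)\sqrt{\alpha_k}\quad\text{for all }j\in I.$$

We have $\sum_{j\in I}\alpha_jT_{j+1}\ge T_l^2/2$ and $\theta\le T_l\le2$. Hence

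$$\sum_{j\in I}\alpha_j\pi_j\ge\Big(\frac{M\theta^2}4-C\Big)\sqrt{\alpha_k}.$$

The constants here and in (B.5) do not depend on $M$. The two bounds therefore contradict each other when $M$ is large. ∎

### B.2 Proof of Corollary 2.4

For the group norm, let $V$ be the span of the atoms of $\bar x$. Then $r$ is affine near $\bar x$ in $\bar x+V$. Suppose $\bar x_G\ne0$ but $(x_\infty)_G=0$, and let $a$ be the corresponding atom. The vector $z-\lambda a$ vanishes on $G$ and agrees with $z$ elsewhere, so it lies in $\partial r(x_\infty)$.

For the nuclear norm, let $V=\{USW^\top:S=S^\top\}$. For small symmetric $S$, $r(\bar x+USW^\top)=\lambda\operatorname{tr}(\Lambda+S)$, which is affine in $S$. Since $z\in\partial r(\bar x)$, we have $z=\lambda UW^\top+Z$ with $U^\top Z=0$, $ZW=0$ and $\|Z\|_{\rm op}\le\lambda$. Suppose $\operatorname{rank}x_\infty<\operatorname{rank}\bar x$. Then $x_\infty Wv=0$ for some unit vector $v$. The atom $a=(Uv)(Wv)^\top\in V$ satisfies

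$$\|z-\lambda a\|_{\rm op}\le\lambda,\qquad\langle z-\lambda a,x_\infty\rangle=\langle z,x_\infty\rangle=r(x_\infty).$$

Thus again $z-\lambda a\in\partial r(x_\infty)$.

In both cases, (Noise) gives $\Sigma a\ne0$. By Theorem 2.3 with $n=-\lambda a$, these events have probability zero. The maximality of $\bar x$ completes the proof. ∎

## C Proofs for the Results in Section 3

Put $p=u+t-1$, $q=u-t$ and $\varrho=\sqrt{u^2+w^2}$.

**Proof of assertion (i).** Up to an additive constant,

$$\phi=\tfrac12p^2+\tfrac12w^2+(\varrho-u)+(|t|-t)\ge\tfrac12p^2+\tfrac12w^2+2u_-+2t_-,$$

where $u_-=\max\{-u,0\}$. Thus $\mathcal X^*=\{p=w=0,\ |q|\le1\}$. Since $|q|-1\le|p|+2u_-+2t_-$, Assumption 2 follows. Assumptions 1 and 4 are immediate, and Remark 1.1 gives Assumption 3. The atoms are the $u$ and $t$ coordinate vectors. On $\mathcal X^*$, the derivative of $f$ along either is $-1-s_1$, so (Noise) holds.

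**Proof of assertions (ii) and (iii).** Let $(\zeta_j,\zeta_j')$ be the minibatch mean of $s$, and put $\nu=\mathbb E\zeta_j'^2>0$ and $c=\nu/88$. Condition on the event that all samples before iteration $K$ equal zero. This event has positive probability, and on it $x_K=x_1$. Define the martingale differences

$$\mu_j=2\alpha_jw_j\zeta_j'+\alpha_j^2(\zeta_j'^2-\nu).$$

We claim that each of the following holds for all $k\ge K$ simultaneously, with conditional probability tending to one as $K\to\infty$:

- (a) $\|x_k-x_1\|\le1/4$;
- (b) $\big|\sum_{j\ge k}\mu_j\big|\le\nu\tau_k/2$;
- (c) $p_k\ge-c\tau_k/2$, provided $\beta<2/3$.

For (a), inequality (A.2) shows that $\|x_k-x_1\|^2\prod_{j\ge k}(1+\epsilon_j)+C\tau_k$ is a nonnegative supermartingale for a suitable $C$. Its value at time $K$ is $C\tau_K\to0$, so the maximal inequality applies.

For (b), the update of $w$ gives $(1+\alpha_j)|w_{j+1}|\le|w_j+\alpha_j\zeta_j'|$. As in Lemma A.2, $\mathbb Ew_j^2\le C\alpha_j$, uniformly in $K$. Hence $\mathbb E\mu_j^2\le C\alpha_j^3$. Since $\sum_j\alpha_j^3/\tau_j^2<\infty$, Kolmogorov's inequality shows that $\sup_l|\sum_{j=K}^l\mu_j/\tau_j|\to0$ in probability. By Abel summation, $|\sum_{j\ge k}\mu_j|$ is at most $2\tau_k$ times this supremum.

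For (c), every coordinate of a subgradient of $r$ is at most $1$. Therefore $(1+2\alpha_j)p_{j+1}\ge p_j+2\alpha_j\zeta_j$, and

$$p_k\ge\sum_{j=K}^{k-1}c_{jk}\zeta_j,\qquad c_{jk}=2\alpha_j\prod_{i=j}^{k-1}(1+2\alpha_i)^{-1}.$$

The sums $v_k=\sum_{j<k}c_{jk}^2$ satisfy $v_{k+1}=(v_k+4\alpha_k^2)/(1+2\alpha_k)^2$, so $v_k=\mathcal O(\alpha_k)$. By Hoeffding's inequality, (c) fails at time $k$ with probability at most $\exp(-k^{2-3\beta}/C)$. This is summable for $\beta<2/3$, which proves the claim.

Now fix a large $K$ and a trajectory on which these properties hold. By (a), $u_j\ge1/4$ and $\varrho_j\in[1/4,5/4]$. Hence

$$|w_j+\alpha_j\zeta_j'|=\big(1+\alpha_j+\alpha_j/\varrho_{j+1}\big)|w_{j+1}|\le(1+5\alpha_j)|w_{j+1}|.$$

For $\alpha_j\le1/25$, squaring gives $11\alpha_jw_{j+1}^2\ge w_j^2-w_{j+1}^2+\nu\alpha_j^2+\mu_j$. Since $w_j\to0$, property (b) yields $\sum_{j\ge k}\alpha_jw_{j+1}^2\ge\nu\tau_k/22$.

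Whenever $t_{j+1}>0$, subtracting the updates of $u$ and $t$ gives

$$q_{j+1}-q_j=\alpha_j\Big(1-\frac{u_{j+1}}{\varrho_{j+1}}\Big)=\frac{\alpha_jw_{j+1}^2}{\varrho_{j+1}(\varrho_{j+1}+u_{j+1})}\ge\frac{\alpha_jw_{j+1}^2}4.$$

Consequently, for every $k\ge K$,

$$t_j>0\text{ for all }j>k\quad\Longrightarrow\quad q_\infty-q_k\ge c\tau_k.\tag{C.1}$$

In assertion (ii), property (a) gives $t_j\ge1/4$ and $|q_j|<1$. The projection $\Pi$ then preserves $q$, so $\|\Pi x_k-x_\infty\|\ge c\tau_k/\sqrt2$ for all $k\ge K$.

In assertion (iii), we have $t_K=0$. If $t_\infty>0$, there is a last index $k\ge K$ with $t_k\le0$. By (c), $q_k=1+p_k-2t_k\ge1-c\tau_k/2$. Then (C.1) gives $q_\infty>1$, contradicting $x_\infty\in\mathcal X^*$. Hence $t_\infty=0$, that is, $x_\infty=(1,0,0)$.

**Proof of assertion (iv).** Use exact steps before $K$, and set $x_{j+1}=\tilde x_{j+1}+\gamma\alpha_j^2(1,-1)/\sqrt2$ for $j\ge K$. These errors leave $p$ unchanged. Thus (a) and (c) hold as before, now with $c=\sqrt2\gamma$.

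For large $K$, property (a) gives $\tilde u_{j+1}>0$, and $t_{j+1}>0$ implies $\tilde t_{j+1}>0$. In that case the exact step preserves $q$, so $q_{j+1}-q_j=c\alpha_j^2$. Hence (C.1) holds, and both conclusions follow as above. ∎
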